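\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\def\qed{\hfill $\Box$}

\title{Zero-loss conflict-free joint decisions for two players\\ from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players choose among finitely many options, each with a preferred probability distribution, and they must never take the same option.
Shinkawa \textit{et al.} proved that both distributions can be met exactly if the two probabilities of every option sum to at most one.
Their proof is an induction with several case analyses.
This note proves the same theorem, boundary cases included, by writing down one matrix and adding up one row.
The matrix is a weighted average of independent choice and of cross-shaped matrices whose nonpositive diagonals cancel the conflicts.
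No induction, extremal choice, compactness or matching theorem is used.
When all the sums are below one, the matrix coincides with one that arises in queueing theory, so the contribution is the direct argument.
When some sum exceeds one, the minimum squared loss for two players is obtained from the Cauchy--Schwarz inequality, and the minimizer is shown to be unique.
\end{abstract}

\noindent\textbf{Keywords:} joint decision-making, resource allocation, coupling, prescribed marginals, optimization

\section{Introduction}
A radio channel, a house or a seat may be wanted by several people and be usable by only one.
For people who rank the options, such conflicts are settled by allocation rules like the top trading cycle \cite{SS}.
An agent that is still learning, as in a multi-armed bandit problem, has a different kind of wish: it wants to visit each option with a prescribed frequency.

Shinkawa \textit{et al.} \cite{source} asked when the frequencies of two such agents can be met without any conflict.
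Their main theorem says that this is possible if no option is requested with total probability above one.
They prove it by removing the least popular option and applying induction, with three cases for three options and three more for the inductive step.
They treat the remaining situation by the Karush--Kuhn--Tucker conditions.
A sequel \cite{sequel} studies heuristic samplers that avoid the cost of this construction.

The main theorem can also be reached along older routes.
It is a special case of Strassen's coupling theorem \cite{Strassen,Koperberg}, and it follows from the theorem of Gonzalez and Sahni on two-machine open shops \cite{GS}.
The shortest self-contained proofs I know are a rotation argument, in the spirit of cyclic open-shop algorithms \cite{Soper,KC}, and a folklore exchange argument.
Both are recalled in Section~\ref{sec:baselines}.

The work closest to this note comes from queueing and survey sampling.
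When every option has total probability strictly below one, the matrix used here is the matrix of first-come, first-served matching rates on an ``almost complete'' bipartite graph.
As I recall it, this case was solved by Caldentey, Kaplan and Weiss \cite{CKW} through the stationary distribution of a Markov chain; see also Adan and Weiss \cite{AW}.
If in addition the two preferences are equal, the matrix gives the Brewer--Durbin rule for sampling two distinct units \cite{Brewer,Durbin}.
Related formulas for random matchings were found by Niazadeh, Paes Leme and Schneider \cite{NPS}.
I therefore claim no novelty for the matrix.

This note contributes a proof of the main theorem that needs none of this machinery.
The idea is to allow negative entries on the diagonal.
One can then write down a family of matrices with $N$ free parameters, one for each option, whose row and column sums are automatically correct.
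Each parameter is spent on making one diagonal entry vanish.
The other results of \cite{source} are treated afterwards.

\section{Theory}
\subsection{Problem formulation}
The notation is that of \cite{source}.
There are $N\ge2$ options, called arms.
Players A and B have preferences $(A_1,\dots,A_N)$ and $(B_1,\dots,B_N)$ with
\begin{equation}
A_i\ge0,\qquad B_i\ge0,\qquad \sum_iA_i=\sum_iB_i=1.
\end{equation}
A \emph{joint selection probability matrix} is an $N\times N$ matrix $\boldsymbol P=(p_{i,j})$ with nonnegative entries, zero diagonal and total sum $1$.
Its row sums, column sums and \emph{loss} are
\begin{equation}
\pi_A(i)=\sum_jp_{i,j},\qquad \pi_B(j)=\sum_ip_{i,j},\qquad
L=\sum_i\bigl(\pi_A(i)-A_i\bigr)^2+\sum_j\bigl(\pi_B(j)-B_j\bigr)^2 .
\end{equation}
The least possible loss is written $L_{\min}$, and $\delta_{i,j}$ is the Kronecker delta.

\begin{definition}
\normalfont The \emph{popularity} of arm $i$ is $S_i=A_i+B_i$. Thus $\sum_iS_i=2$.
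\end{definition}

\subsection{Theorem 1}
\subsubsection{Statement}
\begin{theorem}[{\cite[Theorem 2.1]{source}}]\label{thm:main}
If $S_i\le1$ for every $i$, then there is a joint selection probability matrix with $L=0$.
\end{theorem}

\subsubsection{Outline of the proof}
This paragraph is motivation only.
The matrix $(A_iB_j)$ of independent choice has the right row and column sums, but its diagonal may be positive.
For any arm $k$, the cross-shaped matrix supported on row $k$ and column $k$ shown below (for $k=N$) also has the right sums:
\begin{equation}\label{eq:cross}
\begin{pmatrix}
0&\cdots&0&A_1\\
\vdots&\ddots&\vdots&\vdots\\
0&\cdots&0&A_{N-1}\\
B_1&\cdots&B_{N-1}&S_N-1
\end{pmatrix}.
\end{equation}
Its diagonal errs in the opposite direction, since $S_k-1\le0$.
We average the independent matrix, with weight $w_0$, and the $N$ crosses, with weights $w_1,\dots,w_N$, so that the errors cancel.

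\subsubsection{Proof}
For nonnegative weights with $w_0+w_1+\dots+w_N=1$, put
\begin{equation}\label{eq:P}
p_{i,j}=w_0A_iB_j+w_iB_j+A_iw_j-\delta_{i,j}w_i\qquad(1\le i,j\le N).
\end{equation}
The off-diagonal entries are nonnegative. Row $i$ sums to
\begin{equation}\label{eq:row}
w_0A_i+w_i+A_i(1-w_0)-w_i=A_i,
\end{equation}
and by symmetry column $j$ sums to $B_j$.
It remains to choose the weights so that every diagonal entry
\begin{equation}\label{eq:diag}
p_{i,i}=w_0A_iB_i-w_i(1-S_i)
\end{equation}
is zero.
If some $S_k=1$, take $w_k=1$ and all other weights $0$.
Otherwise take $w_i=w_0A_iB_i/(1-S_i)$ for $i\ge1$, with $w_0>0$ scaled so that the weights sum to $1$.
\qed

\subsection{Theorem 2}
\subsubsection{Statement}
At most one popularity can exceed $1$, and we may label that arm $N$.
The next statement is Theorem 2.2 of \cite{source}, with uniqueness added.

\begin{theorem}\label{thm:loss}
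If $S_N>1$, then
\begin{equation}
L_{\min}=\frac{N}{2(N-1)}(S_N-1)^2>0 .
\end{equation}
The unique minimizer $\tilde{\boldsymbol P}$ has
\begin{equation}
\tilde p_{i,N}=A_i+\epsilon,\qquad \tilde p_{N,i}=B_i+\epsilon\qquad(i<N),\qquad \epsilon=\frac{S_N-1}{2(N-1)},
\end{equation}
and all its other entries are zero.
\end{theorem}
Thus $\tilde{\boldsymbol P}$ is the cross \eqref{eq:cross} with its corner entry shared equally among the other $2(N-1)$ cells of the cross.

\subsubsection{Proof}
Take any joint selection probability matrix.
Since $p_{N,N}=0$, we have $\pi_A(N)+\pi_B(N)\le1$, so
\begin{equation}
D:=S_N-\pi_A(N)-\pi_B(N)\ge S_N-1>0 .
\end{equation}
Consider the $2N$ errors $\pi_A(i)-A_i$ and $\pi_B(i)-B_i$.
Each player's errors sum to zero.
The two errors at arm $N$ sum to $-D$, so the other $2(N-1)$ sum to $D$.
By Cauchy--Schwarz, $m$ real numbers with sum $s$ have sum of squares at least $s^2/m$, with equality exactly when they are all equal. Hence
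\begin{equation}
L\ge\frac{D^2}{2}+\frac{D^2}{2(N-1)}\ge\frac{N}{2(N-1)}(S_N-1)^2 .
\end{equation}

The entries of $\tilde{\boldsymbol P}$ are nonnegative and sum to $2-S_N+2(N-1)\epsilon=1$.
Its errors are $\epsilon$ at every arm $i<N$, and hence $-(N-1)\epsilon$ at arm $N$.
Both inequalities are therefore equalities for $\tilde{\boldsymbol P}$.

Conversely, equality forces $D=S_N-1$, so all the mass lies in row $N$ and column $N$.
It also forces every error at an arm $i<N$ to equal $D/(2(N-1))=\epsilon$.
Then $p_{i,N}=\pi_A(i)=A_i+\epsilon$ and $p_{N,i}=\pi_B(i)=B_i+\epsilon$ for $i<N$.
\qed

\subsection{Theorem 3}
For completeness, consider $M$ players, where player $x$ has a probability vector $(X_{x,1},\dots,X_{x,N})$ as preference, and put $S_i=\sum_xX_{x,i}$.
Zero loss now means a random assignment of distinct arms to the players in which player $x$ receives arm $i$ with probability $X_{x,i}$.

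\subsubsection{Statement}
\begin{theorem}\label{thm:many}
For $M$ players and $N$ arms, zero loss is attainable if and only if $S_i\le1$ for every $i$.
\end{theorem}
Necessity is Theorem 2.3 of \cite{source}, and sufficiency is Conjecture 2.1 there.
Sufficiency is a standard consequence of the Birkhoff--von Neumann theorem \cite{Birkhoff}: a nonnegative square matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices.
I claim neither novelty nor a simplification here, and the two proofs above do not use this result.

\subsubsection{Proof}
Under zero loss, the events ``player $x$ receives arm $i$'' for $x=1,\dots,M$ are disjoint and have total probability $S_i$. So $S_i\le1$.

Conversely, suppose that every $S_i\le1$. Then $M=\sum_iS_i\le N$.
If $M=N$, every $S_i$ equals $1$.
If $M<N$, append to $(X_{x,i})$ another $N-M$ rows, each with $i$th entry $(1-S_i)/(N-M)$.
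In both cases we have a nonnegative square matrix whose rows and columns sum to $1$.
Write it as the expectation of a random permutation matrix, and let the first $M$ rows assign the arms.
\qed

\section{Demonstration and Comparison}
\subsection{Numerical example}
The example in \cite{source} has preferences $(0.3,\,0.25,\,0.45)$ and $(0.5,\,0.2,\,0.3)$.
The ratios $A_iB_i/(1-S_i)$ are $3/4$, $1/11$ and $27/50$, so \eqref{eq:P} gives
\begin{equation}
(w_0,w_1,w_2,w_3)=\frac{(1100,\,825,\,100,\,594)}{2619},\qquad
\boldsymbol P=\frac1{5820}\begin{pmatrix}0&580&1166\\875&0&580\\2035&584&0\end{pmatrix}.
\end{equation}
The row and column sums are exactly the two preferences.

\subsection{Baselines}\label{sec:baselines}
Besides the induction in \cite{source}, I know the following routes to Theorem~\ref{thm:main}.
They are sketched only for comparison.

\subsubsection{General feasibility theorems}
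The condition in the finite Strassen theorem \cite{Koperberg} reduces here to $A_i\le1-B_i$.
One can also quote Theorem~\ref{thm:many} with $M=2$.
These deductions are brief, but the work is done inside a theorem of the same strength as Hall's marriage theorem.

\subsubsection{Rotation}
Let $F_i$ and $G_i$ be the partial sums of the two preferences, with $F_0=G_0=0$.
On a circle of length $1$, give arm $i$ the arc $[F_{i-1},F_i)$ for A and the arc $t+[G_{i-1},G_i)$ for B, where $t=\max_k(F_k-G_{k-1})$.
The two arcs of each arm are disjoint because $F_k-G_{k-1}+G_i-F_{i-1}\le1$, which is checked separately for $i<k$, $i=k$ and $i>k$.
A uniform point of the circle then selects both arms.

\subsubsection{Exchange}
By compactness, some nonnegative matrix with the required row and column sums has least trace.
If $p_{i,i}>0$, the mass outside row $i$ and column $i$ is $1-S_i+p_{i,i}>0$, so $p_{j,k}>0$ for some $j,k\ne i$.
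Moving a little mass from $(i,i)$ and $(j,k)$ to $(i,k)$ and $(j,i)$ keeps the sums and lowers the trace, a contradiction.
This move is a weighted form of Ryser's interchange \cite{Ryser}.

\subsubsection{Queueing}
Let independent requests of the two players arrive in pairs, and match requests for distinct arms in order of arrival.
The unmatched requests all concern a single arm, and they form a Markov chain.
If every $S_i<1$, this chain is positive recurrent, and its long-run matching rates solve the problem \cite{CKW,AW}.
In that setting $w_0$ is the stationary probability that nothing is waiting, and $w_i$ is the probability that requests for arm $i$ are waiting.
The case $S_k=1$ needs a further argument.

\subsection{Comparison of the proofs}
Table~\ref{tb:compare} lists what each route needs beyond arithmetic with finite sums.

\begin{table}[ht]
\centering
\caption{Proofs of Theorem~\ref{thm:main}.}\label{tb:compare}
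\begin{tabular}{lll}
\toprule
Proof&Ingredients&Form of the solution\\
\midrule
Induction \cite{source}&extremal arms, two three-way case analyses&recursion\\
Feasibility theorems&Strassen or Birkhoff--von Neumann&via a general algorithm\\
Rotation&ordering, extremal shift, three index cases&lengths of arc overlaps\\
Exchange&compactness, counting step, perturbation&existence only\\
Queueing&recurrence, stationary law, boundary argument&rational formula\\
This note&whether some $S_k$ equals $1$&rational formula\\
\bottomrule
\end{tabular}
\end{table}

The exchange argument is the nearest competitor, and it is also short.
It must, however, obtain a minimizer, locate a second occupied cell and check a perturbation.
To become a construction, as in \cite{source}, it further needs an iteration and a proof of termination.
The proof given here has none of these steps.
The reader checks the sum \eqref{eq:row} and substitutes into \eqref{eq:diag}, and the matrix is already in hand.
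The weights take $O(N)$ arithmetic operations to compute, and each entry then takes $O(1)$.

\section{Conclusion}
For two players whose popularities are all at most one, zero loss follows from the identity \eqref{eq:row}: independent choice and the $N$ crosses have the same row and column sums, and a suitable average of them has zero diagonal.
When one popularity exceeds one, the cross at that arm, with its corner shared out equally, is the unique minimizer of the squared loss.
For three or more players, this note relies on the Birkhoff--von Neumann theorem.
It would be interesting to know whether an equally short cancellation argument exists there.

\end{document}
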